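# A Short Proof of Stabilizability by Controllers Having Integer Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Lee, and Kim proved that every proper single-input single-output discrete-time linear time-invariant plant, given by a coprime fraction, is stabilized by a strictly proper controller whose denominator is an integer monic polynomial. We give a short, self-contained proof. The denominator comes from a single rounding, and the closed-loop polynomial is written as an explicit product whose stability follows from the triangle inequality. The same formula converts a given stabilizing controller into one with an integer monic denominator and the same reference-to-output transfer function, provided that the given denominator is coprime to the nonzero numerator of the plant.

## I. Introduction

This paper concerns feedback stabilization when the denominator of the controller must be monic with integer coefficients. Let a single-input single-output discrete-time plant have the proper real transfer function

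$$P(z)=\frac{N_p(z)}{D_p(z)},\tag{1}$$

with $D_p$ and $N_p$ coprime. We seek a strictly proper controller

$$C(z)=\frac{N_c(z)}{D_c(z)},\tag{2}$$

with $N_c$ real and $D_c$ integer and monic, for which

$$D_p(z)D_c(z)-N_p(z)N_c(z)\tag{3}$$

is Schur stable, that is, has all its roots in $|z|<1$.

The constraint comes from encrypted control, where an integer state matrix lets a controller update its encrypted state indefinitely [2]. It is a severe constraint: such a controller is itself asymptotically stable only if all its poles are zero [3]. Earlier designs met it by feeding the re-encrypted output back to the controller [4], by a time-varying implementation [5], or by restricting the class of plants [6], [7].

Lee, Lee, and Kim [1, Theorem 1] showed that a solution exists for every plant (1), and theirs is the only proof known to us. They encode successive modifications of a stabilizing controller as a nonlinear dynamical system, whose input matrix is a Schur complement of a Sylvester matrix. They determine where this matrix is invertible and find an integer point in a suitable region bounded by hyperplanes. They then steer the state to that point with bounded inputs, using compactness to prove arrival in finite time.

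We replace these steps with one formula, (8) below, whose verification takes two congruences and one inequality. The idea is that a rounding error becomes negligible when the polynomial being rounded is first multiplied by a large constant. Modulo the plant numerator, that constant can be produced by a stable factor which does not disturb monicity or causality. No matrices are needed, and the roots of the plant are never examined.

The conclusions of [1] are retained. The controller is strictly proper, has at most $\deg D_p$ nonzero poles, and is produced by a finite algorithm with an explicit bound on its order. Our algorithm takes the place of the iteration named in [1, Theorem 1], which we neither use nor analyze. The conversion theorem [1, Theorem 2] follows as well, under the same coprimeness assumption as there.

Several ingredients have precedents. Multiplying the closed-loop polynomial by stable factors and dilating a set until it contains an integer point both occur in [1]. Interpolating with powers of a function close to $1$ is a classical device in strong stabilization [8], [9], and Lemma 2 is an instance of it. Our contribution is the combination (8), which removes the need for a path from a real controller to an integer one.

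Section II states the problem, and Section III solves it. Section IV treats conversion, and Section V concludes.

*Notation:* Polynomials have real coefficients, and $\deg 0=-\infty$. We write $f\equiv g\pmod q$ when $q$ divides $f-g$. The sum of the absolute values of the coefficients of $f$ is $\|f\|$, and $\lceil f\rfloor$ is obtained by rounding each coefficient to a nearest integer. Let $\mathbb D:=\{w\in\mathbb C:|w|\le1\}$.

## II. Preliminaries and Problem Formulation

### A. Preliminaries

We work in the delay variable $w=1/z$, and call a polynomial in $w$ *zero-free* if it has no root in $\mathbb D$. Products of zero-free polynomials are zero-free. Two other elementary facts are needed.

**(F1)** Let $f$ and $q$ be nonzero and coprime. For every $s$, there is $p$ with $pf\equiv s\pmod q$ and $\deg p<\deg q$. Indeed, write $uf+vq=1$ by Bézout's identity and take the remainder of $us$ modulo $q$. Moreover, a congruence that holds modulo both $f$ and $q$ holds modulo $fq$.

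**(F2)** We have $\|fg\|\le\|f\|\|g\|$, and $|f|\le\|f\|$ on $\mathbb D$. Hence $s+f$ is zero-free whenever $|s|\ge\delta$ on $\mathbb D$ and $\|f\|<\delta$.

### B. Problem formulation

Normalize $D_p$ to be monic, and let $n:=\deg D_p$. With $D_c=\alpha$ and $N_c=-\beta$, the task takes the form used in [1].

**Problem 1.** Construct polynomials $\alpha,\beta,\gamma$ with

$$\alpha D_p+\beta N_p=\gamma\tag{4}$$

such that

- (S1) $\alpha$ is monic with integer coefficients;
- (S2) $\gamma$ is monic and Schur stable;
- (S3) $\deg\beta<\deg\alpha$.

If $N_p=0$, coprimeness forces $D_p=1$, and $(\alpha,\beta,\gamma)=(1,0,1)$ is a solution. From now on, $N_p\neq0$.

## III. Main Result

We first reduce Problem 1 to a congruence, and then write down a solution of that congruence.

### A. Proposed framework

Let $m:=\deg N_p\le n$, and define

$$d(w):=w^nD_p(1/w),\qquad q(w):=w^mN_p(1/w),\qquad \ell:=n-m+1.\tag{5}$$

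Then $d(0)=1$, $q(0)\ne0$, and $\ell\ge1$. The polynomials $d$ and $q$ are coprime, because the reciprocal of a common root would be a common root of $D_p$ and $N_p$.

**Lemma 1.** *Let $a$ be an integer polynomial with $a(0)=1$ and $\deg a\le n$, and let $g=ad+w^\ell qb$ be zero-free for some polynomial $b$. Then, for any integer $L\ge\max\{n,1+\deg b\}$, Problem 1 is solved by*

$$\alpha(z)=z^La(1/z),\qquad \beta(z)=z^{L-1}b(1/z),\qquad \gamma(z)=z^{L+n}g(1/z).\tag{6}$$

*Proof.* Substituting $w=1/z$ in $g=ad+w^\ell qb$ and multiplying by $z^{L+n}$ gives (4). The polynomial $\alpha$ is integer and monic of degree $L$, and $\beta$ is a polynomial of degree less than $L$. By (4), $\gamma$ is therefore a monic polynomial. It has no root in $|z|\ge1$, since $g$ is zero-free. ∎

It thus suffices to make $ad$ congruent to a zero-free polynomial modulo $w^\ell q$.

### B. Solution to Problem 1

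Modulo $w^\ell$ alone, the choice $a=1$ works.

**Lemma 2.** *Let $d(0)=1$ and $\ell\ge1$. There are a polynomial $s$ and a number $\delta>0$ such that $s\equiv d\pmod{w^\ell}$ and $|s|\ge\delta$ on $\mathbb D$.*

*Proof.* For $\ell=1$, take $s=\delta=1$. Suppose that $(s,\delta)$ works for $\ell=j$. Let $c$ be the coefficient of $w^j$ in $d-s$, and let $\nu$ be the least integer greater than $|c|$. Since $s(0)=1$,

$$s\cdot(1+cw^j/\nu)^\nu\equiv s+cw^j\equiv d\pmod{w^{j+1}}.$$

The left side has modulus at least $\delta(1-|c|/\nu)^\nu>0$ on $\mathbb D$, which completes the induction. ∎

The next proposition adds the modulus $q$.

**Proposition 1.** *Let $d$ and $q$ be any coprime polynomials with $d(0)=1$ and $q(0)\neq0$, and let $\ell\ge1$. There are an integer polynomial $a$, with $a(0)=1$ and $\deg a<\ell+\deg q$, and a zero-free polynomial $g$ such that*

$$g\equiv ad\pmod{w^\ell q}.$$

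*Proof.* Take $s$ and $\delta$ from Lemma 2. By (F1), choose $p$ with $w^\ell pd\equiv s\pmod q$ and $\deg p<\deg q$. Put

$$h:=\bigl(1-q/q(0)\bigr)^\ell,\qquad \varepsilon:=1/(1+\|h\|),$$

so that $h\equiv0\pmod{w^\ell}$ and $h\equiv1\pmod q$. Let $k\ge0$ be the least integer with

$$t:=(1+\varepsilon)^k>\frac{\|hd\|}{\delta}\Bigl(1+\frac{\deg q}{2}\Bigr).\tag{7}$$

Define

$$\boxed{\;a:=1+w^\ell\lceil tp\rfloor,\qquad e:=a-tw^\ell p,\qquad g:=(1+\varepsilon h)^k\Bigl(s+\frac{hde}{t}\Bigr).\;}\tag{8}$$

The polynomial $a$ has the stated properties. The two congruences for $h$ give

$$\begin{aligned}
g&\equiv s\equiv d\equiv ad &&\pmod{w^\ell},\\
g&\equiv ts+de\equiv(tw^\ell p+e)\,d=ad &&\pmod{q}.
\end{aligned}$$

Hence $g\equiv ad\pmod{w^\ell q}$ by (F1).

At most $\deg q$ coefficients are rounded, so $\|e\|\le1+(\deg q)/2$, and (7) gives $\|hde/t\|<\delta$. Also $\|\varepsilon h\|<1$. By (F2), both $s+hde/t$ and $1+\varepsilon h$ are zero-free, and so is $g$. ∎

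### C. Overall procedure and main theorem

The construction is collected below.

> **Algorithm 1** (solution of Problem 1).
>
> **Input:** $D_p$, $N_p$.
>
> 1. Form $d$, $q$, and $\ell$ by (5).
> 2. Compute $s$ and $\delta$ by the $\ell-1$ steps in the proof of Lemma 2.
> 3. Compute $p$, $h$, $\varepsilon$, and $k$ as in the proof of Proposition 1, and then $a$ and $g$ by (8).
> 4. Set $b=(g-ad)/(w^\ell q)$ and $L=\max\{n,1+\deg b\}$.
>
> **Output:** $\alpha,\beta,\gamma$ given by (6).

**Theorem 1.** *For every proper plant (1) with $D_p$ and $N_p$ coprime, there is a strictly proper controller (2) such that $D_c$ is an integer monic polynomial with at most $n$ nonzero roots, counted with multiplicity, and (3) is Schur stable. For $N_p\ne0$, Algorithm 1 yields one as $D_c=\alpha$ and $N_c=-\beta$.*

*Proof.* The zero plant was treated in Section II-B. Otherwise, apply Proposition 1 to (5). Since $\deg a<\ell+\deg q\le n+1$, Lemma 1 shows that (6) solves Problem 1. The polynomial (3) equals $\gamma$, and $\alpha$ has exactly $\deg a\le n$ nonzero roots. ∎

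**Remark 1 (order).** The degrees of $a$, $d$, and $e$ are at most $n$, and $\deg h\le\ell m$. Since $1+\deg b\le\deg(g-ad)$, the order of the controller satisfies

$$L\le(k+1)\ell m+2n+\deg s,$$

with $k$ given by (7). We do not claim that this order is minimal, or smaller than the one obtained in [1].

**Remark 2 (prescribed poles).** The algorithm of [1] starts from a chosen monic Schur stable polynomial $\gamma_0$ coprime to $N_p$, which remains a factor of $\gamma$. The same freedom is available here. The polynomial $f(w):=w^{\deg\gamma_0}\gamma_0(1/w)$ is zero-free and coprime to $w^\ell q$. By (F1), choose $\tilde d$ with $\tilde df\equiv d\pmod{w^\ell q}$. Then $\tilde d(0)=1$ and $\tilde d$ is coprime to $q$. Proposition 1 gives $g\equiv a\tilde d$, and hence $fg\equiv ad$, modulo $w^\ell q$. Lemma 1, applied to $fg$ with $L$ large, yields a solution in which $\gamma_0$ divides $\gamma$.

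### D. Numerical example

Consider

$$P(z)=\frac{z-1}{z(z-2)},$$

which has an unstable pole and a zero on the unit circle. Here $d=1-2w$, $q=1-w$, and $\ell=2$. Algorithm 1 gives

$$s=(1-2w/3)^3,\quad \delta=1/27,\quad p=-1/27,\quad h=w^2,\quad \varepsilon=1/2.$$

Condition (7) reads $(3/2)^k>121.5$, so $k=12$. Then $tp\approx-4.805$ and $a=1-5w^2$. The output has

$$\alpha(z)=z^{25}(z^2-5),$$

$$\gamma(z)=\Bigl(z^2+\frac12\Bigr)^{12}\left[z^2\Bigl(z-\frac23\Bigr)^3+\frac{(z-2)(4096z^2-797)}{3^{12}}\right].$$

This can be checked by hand. Both $\gamma$ and $\alpha D_p$ begin with $z^{29}-2z^{28}$ and equal $4$ at $z=1$. Thus $\beta=(\gamma-\alpha D_p)/(z-1)$ is a polynomial of degree at most $26$. For $|z|\ge1$, the first term in the bracket has modulus at least $19683|z|^5/3^{12}$, and the second at most $14679|z|^5/3^{12}$. Hence $\gamma$ is Schur stable.

## IV. Application to Conversion Problem

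Suppose that a proper controller

$$C=\frac1{D_c}\begin{bmatrix}N_{c,y}&N_{c,r}\end{bmatrix},\qquad D_c\text{ monic},\tag{9}$$

is given, with the plant output and a reference as its inputs. Assume that it stabilizes the plant: the loop is well posed, and $\chi:=D_pD_c-N_pN_{c,y}$ is Schur stable. The conversion problem [1], [7] asks for a stabilizing controller with an integer monic denominator and the same reference-to-output transfer function $T_{ry}=N_pN_{c,r}/\chi$. The following result is [1, Theorem 2]. We obtain it by applying Proposition 1 to a modular inverse.

**Theorem 2.** *Let (9) stabilize the nonzero plant (1), and let $D_c$ and $N_p$ be coprime. Then there is a proper stabilizing controller with an integer monic denominator and the same $T_{ry}$.*

*Proof.* Let $n_c:=\deg D_c$ and $d_c(w):=w^{n_c}D_c(1/w)$, and take $q$ and $\ell$ from (5). Since $d_c$ is coprime to $w^\ell q$, there is $\tilde d$ with $\tilde dd_c\equiv1\pmod{w^\ell q}$. It is coprime to $q$ and satisfies $\tilde d(0)=1$.

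Proposition 1 gives $a$ and $g$ with $g\equiv a\tilde d\pmod{w^\ell q}$. Thus $g(0)=1$, and $a=gd_c+w^\ell qb$ for some polynomial $b$. For $L$ large, the polynomials

$$\alpha=z^{L-n_c}g(1/z),\qquad\beta=z^{L-n-1}b(1/z),\qquad\gamma=z^La(1/z)$$

satisfy $\alpha D_c+\beta N_p=\gamma$. Here $\alpha$ is monic and Schur stable of degree $L-n_c$, $\gamma$ is integer and monic of degree $L$, and $\deg\beta<L-n$.

Following [7], define the new controller by

$$D_c'=\gamma,\qquad N_{c,y}'=\alpha N_{c,y}+\beta D_p,\qquad N_{c,r}'=\alpha N_{c,r}.$$

By the degrees above, it is proper and has the same value at infinity as (9), so the loop remains well posed. Its closed-loop polynomial is $D_pD_c'-N_pN_{c,y}'=\alpha\chi$, which is Schur stable. Its reference-to-output transfer function is $\alpha N_pN_{c,r}/(\alpha\chi)=T_{ry}$. ∎

## V. Conclusion

For a proper single-input single-output plant in coprime form, stabilization with an integer monic controller denominator follows from Bézout's identity, one rounding, and the triangle inequality. The factor $(1+\varepsilon h)^k$ makes this possible. It acts as $1$ where monicity and causality are decided, and as a large constant modulo the plant numerator. The same factor solves the conversion problem when the given controller denominator is coprime to that numerator.
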